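\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ALG}{\ensuremath{\textsc{A}}}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}
\newcommand{\DNF}{\ensuremath{\textsc{DNF}}}
\newcommand{\DHk}{\ensuremath{\textsc{DH}_k}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Online Bin Covering:\\ The Cost of Bounded Space for Uniformly Distributed Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online bin covering, items are placed in bins as they arrive, and the
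aim is to fill as many bins as possible to level one. On items drawn
uniformly from $(0,1)$, the classic bounded space algorithms lose more than
a quarter of the optimum. We ask how much the best algorithm with $k$ open
bins loses, as $k$ grows.

For independent items uniform on $(0,1)$, we prove that the optimal expected
performance ratio is $1-(\pi^{-3/2}+o(1))\frac{\ln k}{k}$. A deterministic
algorithm attains this while covering as many bins as Dual Harmonic on every
sequence, up to an additive constant. For bin packing on the same
distribution, the optimal ratio is $1+(\pi^{-3/2}+o(1))\frac{\ln k}{k}$.

Limiting the item sizes removes the logarithm. For items uniform on $(0,b)$,
with $b<1$ fixed and known, the optimal covering ratio is $1-\Theta(1/k)$,
and for $b<\frac23$ it is $1-(\frac{b^2}{4}+o(1))\frac1k$.
\end{abstract}

\section{Introduction}
In bin covering~\cite{AJKL}, items of size less than one are distributed
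among bins, and a bin counts if its items have total size at least one. A
typical application is the weighing of food into packages with a guaranteed
minimum weight. There, items must be placed online, and the machine has a
fixed number $k$ of positions for unfinished packages.

Competitive analysis says nothing about the value of these positions. Dual
Next-Fit (\DNF) is $\frac12$-competitive with one open bin~\cite{AJKL}, and
no deterministic algorithm is better~\cite{CT}. Christ, Favrholdt, and
Larsen~\cite{CFL} therefore compared \DNF{} with Dual Harmonic (\DHk) under
several other measures. They found that the $k$ bins of \DHk{} buy better
guarantees, but not better expectations. On items uniform on $(0,1)$, the
ratio of \DHk{} tends to about $0.710$, whereas that of \DNF{} is
$2/e\approx0.736$~\cite{CFGR}. This leaves two questions. How good can the
expected performance be with $k$ open bins, and must the guarantee be given
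up to obtain it?

We study both questions for large $k$. Let $\Loss_k(b)$ be one minus the
best expected performance ratio obtainable with $k$ open bins on independent
items uniform on $(0,b)$, where $b$ is fixed and known to the algorithm. We
prove that
\[
\Loss_k(b)=
\begin{cases}
\bigl(\frac{b^2}{4}+o(1)\bigr)\frac1k, & \text{if } 0<b<\frac23,\\[.7ex]
\Theta\bigl(\frac1k\bigr), & \text{if } \frac23\le b<1,\\[.7ex]
\bigl(\pi^{-3/2}+o(1)\bigr)\frac{\ln k}{k}, & \text{if } b=1.
\end{cases}
\]
The lower bounds on the loss hold for randomized algorithms, and the
matching algorithms are deterministic. For $b=1$, we show that the guarantee
of \DHk{} can be kept as well, and that the same constant $\pi^{-3/2}$
governs classic bin packing. The results concern the power of $k$ open bins;
we make no claims about running times or about small $k$.

For bin covering, Csirik, Johnson, and Kenyon~\cite{CJK} obtained ratio one
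on discrete distributions with an unlimited number of open bins. Fischer and
R\"oglin~\cite{FR16,FR18} showed that the random order ratio of \DNF{} is
larger than $\frac12$ and at most $\frac23$. For bin packing with items
uniform on $(0,1)$, Shor~\cite{S86,S91} proved that the optimal online waste
on $n$ items is $\Theta(\sqrt{n\log n})$ when space is unlimited and $n$ is
unknown. Coffman and Shor showed that with $k$ open bins the waste per item
is $\Omega(1/k)$; see~\cite{CS,CGJ}. Particular bounded space algorithms have
been studied by experiments~\cite{CJ} and by Markov chains~\cite{NR}. We know
of no published result giving the leading term of the optimal loss for either
problem.

The case $b=1$ is related to random matching in the plane, with size and time
as coordinates. This connection is central to Shor's work. Kanoria~\cite{K21,K26}
proved that dynamic matching on a line with $m$ waiting servers costs
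$\Theta(\log m/m)$ per match. These results suggest the order $\log k/k$.
Building a test function scale by scale, and stopping where its gradient
becomes too large, goes back to Ajtai, Koml\'os, and Tusn\'ady~\cite{AKT}.
The closest work in method is by Armegioiu, Goldman, Grotto, and
Trevisan~\cite{AGGT}. They characterize the constants of offline planar
matching through a martingale indexed by scale, whose Bellman equation is a
Monge--Amp\`ere flow. We also use such martingales. In our setting, all
constructions must be online, a pair is useless if it falls short by any
amount, bins may hold many items, and the bound of $k$ must hold at all
times. The two Bellman equations that arise have explicit solutions, and
their values match.

Section~\ref{sec:small} treats $b<1$. Section~\ref{sec:scales} develops the
tool for $b=1$, which is used for the lower bound in Section~\ref{sec:lower}
and for the algorithm in Section~\ref{sec:upper}. Section~\ref{sec:cons}
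contains the consequences.

\subsection*{Bin Covering}
The \emph{gap} of a bin is one minus the total size of its items. A bin is
\emph{covered} if its gap is at most zero, and then the excess is its
\emph{overshoot}. A nonempty bin is \emph{open} until the algorithm closes it
for good. A \emph{$k$-bin algorithm} is an online algorithm, possibly
randomized, that never has more than $k$ open bins. Following~\cite{CFL}, it
is \emph{reasonable} if it closes a bin exactly when the bin becomes covered.
\DNF{} is the reasonable $1$-bin algorithm. \DHk{} runs \DNF{} separately on
each of the size classes
$(0,\frac1k),[\frac1k,\frac1{k-1}),\dots,[\frac12,1)$.

We write $\ALG(I)$ and $\OPT(I)$ for the number of bins covered on the
sequence $I$ by \ALG{} and by an optimal offline algorithm. With $I_n$
consisting of $n$ independent items uniform on $(0,b)$, let
\[
\ER_b(\ALG)=\liminf_{n\to\infty}\frac{\E[\ALG(I_n)]}{\E[\OPT(I_n)]},
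\qquad
\Loss_k(b)=1-\sup_{\ALG}\ER_b(\ALG),
\]
where the supremum is over $k$-bin algorithms. The \emph{waste} is the total
size of the items minus the number of covered bins. Our algorithms have waste
per item tending to zero with $k$, so $\E[\OPT(I_n)]\sim nb/2$. Thus, an
expected waste of $w$ per item means a ratio of $1-2w/b$.

\subsubsection*{Phases}
It is enough to describe our algorithms for one phase, and we may randomize.
In particular, we may attach Poisson arrival times to the items.

\begin{lemma}\label{lem:phase}
Suppose that a reasonable randomized $k$-bin algorithm is stopped after $N$
items, where $N$ is a stopping time with $0<\E[N]<\infty$, and that it has
then covered at least $(\frac b2-w)\E[N]$ bins in expectation. Then some
reasonable deterministic $k$-bin algorithm has asymptotic waste at most
$w+O(k/\E[N])$ per item, almost surely and in expectation.
\end{lemma}
\begin{proof}
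End the phase by covering the open bins one at a time, which takes $O(k)$
items in expectation. Some fixed outcome of the random choices gives a ratio
of expected covered bins to expected items at least as large as the overall
ratio. Repeat the phase with this outcome and apply the renewal-reward
theorem.
\end{proof}

\subsubsection*{Probabilistic conventions}
Throughout, $L=\ln k$, and $k$ tends to infinity after all constants have
been fixed. An event holds \emph{with overwhelming probability} (w.o.p.) if
it fails with probability $O(k^{-C})$ for every $C$. It is \emph{very likely}
if it fails with probability at most $\exp(-L^c)$ for some fixed $c>0$. These
notions permit union bounds over $k^{O(1)}$ and $L^{O(1)}$ events,
respectively. Besides the Chernoff--Hoeffding bounds, we use Freedman's
inequality in continuous time~\cite[Lemma~2.1]{vdG}. If a martingale $M$ with
$M_0=0$ has jumps at most $m$ and predictable quadratic variation at most
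$v$, then
\begin{equation}\label{eq:freedman}
\operatorname{Prob}\Bigl[\sup_t|M_t|\ge y\Bigr]\le
2\exp\Bigl(-\frac{y^2}{2(v+my)}\Bigr).
\end{equation}

\section{Limited Item Sizes}\label{sec:small}
With only $k$ gaps to choose from, an item can rarely fit one very well.

\begin{proposition}\label{prop:easy}
For $0<b\le1$, $\Loss_k(b)\ge(\frac{b^2}4-o(1))\frac1k$.
\end{proposition}
\begin{proof}
A given item covers a bin with overshoot at most $z$ with probability at most
$kz/b$. If it covers a bin with probability $p$, its expected overshoot is
therefore at least $\int_0^\infty(p-kz/b)^+dz=bp^2/(2k)$. By convexity, the
average $\bar p$ over the items satisfies
$\frac b2-\bar p\ge b\bar p^2/(2k)$. For $r=2\bar p/b$, this reads
$1-r\ge b^2r^2/(4k)$.
\end{proof}

To match this, we keep almost all open bins at evenly spaced gaps. In this
section, items arrive as a Poisson process of intensity one per unit of size
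and unit of time. A phase has $k^3$ \emph{rounds}, each of duration
$\tau=\sqrt k$, and it is stopped early if $k$ bins become open. We first
show that the smallest items can repair a small rate of failures.

\begin{lemma}\label{lem:topup}
Fix $0<\eta\le\frac1{200}$. Suppose that a procedure receives all items
smaller than $\eta$ and, after each round, at most $\eta^2\tau/100$ bins with
gaps larger than $\eta$. It can pack these items so that every overshoot is
at most $2/k$ and, w.o.p., it never holds more than $3\eta k$ open bins.
\end{lemma}
\begin{proof}
Divide $(0,\eta]$ into $M=\lceil\eta k\rceil$ cells $C_1,\dots,C_M$ of length
$t=\eta/M$. Call a bin \emph{waiting} if its gap is at most $\eta-t$,
\emph{ready} if its gap is in $(\eta-t,2\eta]$, and \emph{fresh} otherwise.
An item in $C_{j+1}$ covers a waiting bin with gap in $C_j$, if there is one.
If not, we toss a coin. On heads, the item goes to the oldest ready bin, if
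any. In all other cases, it goes to the oldest fresh bin, which is opened if
necessary. All overshoots are at most $2t$.

Bins enter a given cell at rate at most $t/2$, they leave a nonempty cell at
rate $t$, and no event affects two cells. Adding dummy events to make these
rates constant, we see that the cells are dominated by independent $M/M/1$
queues of load $\frac12$. Hence, w.o.p., there are always at most $2M$
waiting bins, occupying at most two thirds of the cells.

In that case, the oldest ready bin and the oldest fresh bin each receive items
of size at least $\eta/6$ at rate at least $\eta/12$. They need at most $7$
and $6/\eta$ such items, respectively, to change status. So, w.o.p., each
round can process $\eta\tau/100$ ready bins and $\eta^2\tau/100+1$ fresh
bins. A newly opened bin needs volume at least $\frac12$ to become ready, so
at most $2\eta^2\tau\le\eta\tau/100$ bins become ready per round. Thus, each
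round clears the backlog of the previous one, and only $O(\tau)$ bins are
ready or fresh.
\end{proof}

\begin{theorem}\label{thm:small}
For fixed $b<\frac23$, $\Loss_k(b)=(\frac{b^2}4+o(1))\frac1k$. For fixed
$b\in[\frac23,1)$, $\Loss_k(b)=\Theta(\frac1k)$.
\end{theorem}
\begin{proof}
The lower bounds are given by Proposition~\ref{prop:easy}. Assume first that
$b<\frac23$.

\textbf{Blocks and patterns.} We use a standard decomposition from the theory
of perfect packings (see~\cite{CL}). Let $d\ge3$ be the largest integer with
$b<2/d$, and let $b'=2/d-b\in(0,b/3]$. The \emph{block} $(b',b)$ is centered
at $1/d$. Repeating this with $b'$, we divide $(\eta,b)$ into finitely many
blocks, for some arbitrarily small $\eta>0$. Items below $\eta$ are handled
by Lemma~\ref{lem:topup}. Any other item that is not used below is put in a
bin of its own. Such bins, and unfinished bins that we give up, are
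\emph{surplus}. They are handed to Lemma~\ref{lem:topup} after the round. Let
$\delta=\eta^2/1000$.

Divide a block into $d$ equal intervals, and each of these into $m=2\mu+1$
cells of length $\omega$, numbered $-\mu,\dots,\mu$. Here, $m$ is a
sufficiently large constant. The cells can be partitioned into $m$
\emph{patterns}, each with one cell from every interval and with midpoints
satisfying $c_1+\dots+c_d=1$. Indeed, for two intervals we use the pairs
$(j,-j)$. For three, we use $(j,j',-j-j')$, where $j'=j+\mu$ for $j\le0$ and
$j'=j-\mu-1$ for $j>0$. The general case combines these.

Let $W=\sqrt\omega$, and drop the $O(W)$ fraction of the patterns for which
$c_1$ or $c_2$ is within $2W$ of an end of its interval. Each remaining
pattern gets all items in its cells number $3,\dots,d$. It also gets a stream
of \emph{starters} on $[c_1-W,c_1+W]$ and a stream of \emph{adjusters} on
$[c_2-W-d\omega,c_2+W+d\omega]$, both of intensity
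$\rho=(1-\delta)\omega/(2W)$. At each size, these intensities add up to at
most one, so random splitting provides independent Poisson streams.

\textbf{The algorithm for a pattern.} In each round, the $i$th items from the
cells $4,\dots,d$ are put together to form a \emph{base}. In the next round,
each starter is added to a complete base (an empty bin if $d=3$), and the bin
joins a \emph{queue}. W.o.p., there are enough bases. Incomplete and unused
bases are surplus.

The third cell is divided into \emph{slots} of length
$t=(1+o(1))\,b^2/(2(1-4\eta)k)$. A slot $[z,z+t)$ can hold one bin, whose gap
must be in the \emph{target} $[z-\delta t,z]$. An item falling in an occupied
slot covers that bin and frees the slot. Initially, a $1-\delta$ fraction of
the slots hold fictitious bins. Items meeting these go to a separate \DNF{}
bin, as do all block items of the first round that are not for bases. This
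wastes $O(k)$ per phase.

Let $H$ be the union of the targets of the slots that are free at the start
of the round. When an adjuster $x$ arrives, we choose uniformly at random a
bin in the queue whose gap $y$ satisfies $y-x\in H$, if there is one. The bin
leaves the queue, receives $x$, and occupies the slot. If that slot has
already been filled in this round, we have a \emph{collision}, and the bin
and $x$ become surplus separately. At the end of the round, the queue becomes
surplus.

\textbf{The queue stays short.} Assume that the fraction $\theta$ of free
slots is in $[\delta/2,2\delta]$ at the start of the round, so that
$|H|=\Omega(1)$. Let $g_y$ be the uniform probability density on $y-H$. This
set is contained in the range of the adjusters. Let $g=\sum g_y$, summed over
the $N$ bins in the queue, and let $\Phi=\langle g,g\rangle$, with the inner
product of $L^2(\R)$.

Adding or removing a bin changes $\Phi$ by $\pm2\langle g,g_y\rangle+1/|H|$.
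New gaps arrive with intensity at most $\rho$, and
$\int\langle g,g_y\rangle\,dy=N$. The bin with gap $y$ leaves at rate
$\rho\langle g_y,1/g\rangle$, and by the Cauchy--Schwarz inequality,
$\langle g_y,1/g\rangle\langle g_y,g\rangle\ge1$. So the drift of $\Phi$ is
at most $2\rho N-2\rho N+O(1)$. By concavity, $\sqrt{\Phi+\tau}$ has drift
$O(\tau^{-1/2})$, and its jumps are of size $O(1)$ and occur at rate $O(1)$.
By~\eqref{eq:freedman}, w.o.p., $N\le\sqrt\Phi\le\tau^{0.6}$ throughout the
round. Collisions then occur at rate $O(N\tau t)=o(1)$.

Hence, w.o.p., the round fills $(1-\delta+o(1))\omega\tau$ slots and frees
$(1-\theta+o(1))\omega\tau$. So $\theta$ changes by $o(1)$, and it moves
towards $\delta$ whenever $|\theta-\delta|\ge\delta/4$. By induction, the
assumption on $\theta$ holds in all rounds. It follows that all blocks
together produce at most $4\delta\tau$ surplus bins per round. Their gaps
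exceed $\eta$, so Lemma~\ref{lem:topup} applies.

\textbf{Space and waste.} The length of the third interval of a block equals
the volume arriving in that block per unit of time. So the slots have total
length at most $b^2/2$, and there are at most $(1-4\eta+o(1))k$ of them.
W.o.p., fewer than $k$ bins are therefore open at all times. The expected
overshoot per unit of time is at most
$\frac{b^2}2(\frac12+\delta)t+2\eta/k$, out of a volume of $\frac{b^2}2$. Now
apply Lemma~\ref{lem:phase} and let $\eta$ tend to zero.

\textbf{The case $b\ge\frac23$.} We treat the items in $(0,1-b)$ as above,
with $t\sim1/k$. Let $K=\lceil1/\delta\rceil$, and divide $(1-b,\frac12)$
into $\lfloor k/(2K)\rfloor$ equal cells. Items with size in cell $j+1$ are
paired with items of size $1-y$, where $y$ is in cell $j$. The overshoot is
$O(1/k)$. For each $j$, at most $K$ items may wait for a partner, and further
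items are surplus. The signed queue lengths are independent symmetric random
walks on $\{-K,\dots,K\}$, started at zero. W.o.p., at most a fraction $2/K$
of them are at an endpoint at any time. This adds at most $2\delta\tau$
surplus bins per round, so Lemma~\ref{lem:topup} still applies.
\end{proof}

\section{A Martingale over Scales}\label{sec:scales}
From now on, $b=1$. Almost all bins must then consist of two items, so there
is no third item with which to adjust the gaps. Instead, imbalances between
small and large items must be handled on every scale from $1$ down to about
$1/k$. Here, we construct a random vector field to which each scale
contributes one small step of a prescribed diffusion.

Let $q=\Theta(k)$, let $T\ge1$ be a constant, and set
\[
\nu=q^2/L,\quad \delta=L^{-4},\quad \zeta=L^{-1/10},\quad
i_0=\lceil20\ln L\rceil,\quad i_1=\lfloor L-1.2\ln L\rfloor .
\]
Consider Poisson points $a=(x_a,t_a)$ of intensity $\nu$ in
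$[0,\frac12]\times[-1,T]$, with independent uniform signs $\eps_a$. A point
with $t_a>0$ is an item arriving at time $t_a$. It is \emph{small}, of size
$x_a$, if $\eps_a=1$, and \emph{large}, of size $1-x_a$, if $\eps_a=-1$.
These sizes are independent and uniform. Points with $t_a\le0$ are
fictitious.

A \emph{signed sum} is a sum $\sum_a\eps_aH(a)$, where $H(a)$ is defined for
every location $a$ and depends only on the earlier points. By its \emph{jump}
and \emph{variance} we mean deterministic upper bounds on $|H|$ and on
$\nu\int|H|^2$. If the jump is $L^{-1.2+o(1)}$, then~\eqref{eq:freedman}
gives the following, simultaneously for all partial sums in time:
\begin{align}
&\text{with variance $L^{-1+o(1)}$, the norm is very likely at most $L^{-2/5}$;}\label{eq:t1}\\
&\text{with variance $L^{-2+o(1)}$, the norm is w.o.p.\ at most $\zeta/4$.}\label{eq:t2}
\end{align}

\subsection{Kernels}
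Let $G\subseteq\R^2$ be a closed rectangle containing a fixed neighborhood of
$X_0=(0,1)$. A family of functions $f_\theta\colon\R^2\to\R^2$, where
$\theta\in[0,1]\times G$, is \emph{admissible} if the following holds for
some $\Lambda=L^{o(1)}$. The value $f_\theta(x,r)$ vanishes unless $r>0$ and
$1/\Lambda\le|(x,r)|\le\Lambda$. Its norm is at most $\Lambda$. It is
$\Lambda$-Lipschitz in $(\theta,x,r)$ on each of the regions $\{x>0,r>0\}$
and $\{x\le0,r>0\}$. We define
\[
F_\theta(z)=\sum_{i\in\mathbb Z}e^if_\theta(e^iz),\qquad
\Sigma(\theta)=\int_1^e\!\!\int_\R F_\theta F_\theta^{\mathsf T}\,dx\,dr,\qquad
\gen g=\partial_ug+\tfrac12\operatorname{tr}(\Sigma\,D_Y^2g),
\]
the last for smooth functions $g(u,Y)$ on $[0,1]\times G$. The \emph{piece}
of the point $a$ at \emph{scale} $i$, with parameter $\theta$, is the
function
\[
p\mapsto\eps_a\,q^{-1}e^if_\theta\bigl(e^i(p-a)\bigr),
\qquad p\in[-1,1]\times[-1,T+1].
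\]

\begin{lemma}\label{lem:reg}
For each point, select some pieces at scales $-\ln L\le i\le i_1$. Suppose
that the selection and the parameters depend only on its location and on the
earlier points. Let $S^i$ be the sum of the selected pieces at scale $i$.
\begin{enumerate}
\item[(a)] $S^i(p)$ has variance $L^{-1+o(1)}$, and $S^i(p)-S^i(p')$ has
variance $e^i|p-p'|L^{-1+o(1)}$. The jumps, even when summed over all scales,
are $L^{-1.2+o(1)}$.
\item[(b)] W.o.p., for all $i$ and all $|p-p'|\le e^{-i}/L$, both $S^i$ and
$\sum_{j\le i}S^j$ differ by at most $\zeta/2$ between $p$ and $p'$.
\item[(c)] On a given square of side $L^{O(1)}e^{-i}$, very likely
$|S^i|\le\zeta$ everywhere.
\end{enumerate}
Parts (b) and (c) hold simultaneously for all partial sums in time.
\end{lemma}
\begin{proof}
A piece at scale $i$ has norm at most $\Lambda e^i/q$, and the locations that
can affect $p$ have area $O(\Lambda^2e^{-2i})$. This gives the jump and the
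first variance, and also the second if $e^i|p-p'|\ge1$. Otherwise, the
relevant locations $a$ for which an axis separates $p-a$ from $p'-a$ have
area $O(\Lambda e^{-i}|p-p'|)$. For all others, we use the Lipschitz bound.
This proves (a).

The differences in (b) have variance $L^{-2+o(1)}$, so~\eqref{eq:t2} applies
to all relevant pairs of points in a grid of mesh $k^{-10}$. W.o.p., there
are at most $k^3$ Poisson points, with at most $\sqrt L$ in each row and
column of the grid. Rounding $p$ to the grid then changes each sum by at most
$L^{-1/2}$. To see this, use the jump bound for the points in the row and
column of $p$, and the Lipschitz bound for the rest. We call this the
\emph{grid argument}. For (c), apply~\eqref{eq:t1} to an $(e^{-i}/L)$-net of
$L^{O(1)}$ points and use (b).
\end{proof}

\subsection{The field}
Divide $[0,\frac12]$ into \emph{strips} of width $L^{-19}$. We process the
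points in order of time and \emph{accept} some pieces at scales
$i_0\le i\le i_1$. Let $X^{<i}$ be $X_0$ plus all accepted pieces at scales
below $i$, and let $X=X^{<i_1+1}$. The piece of $a$ at scale $i$ is accepted,
with parameter $(i/L,X^{<i}(a))$, if
\begin{enumerate}
\item[(A1)] $2\delta\le x_a\le\frac12-2\delta$,
\item[(A2)] $X^{<i}(a)\in G$, and
\item[(A3)] the accepted scale $i$ pieces of the earlier points in the strip
of $a$ have a sum of norm at most $\zeta$ everywhere within distance
$\Lambda e^{-i}$ of $a$.
\end{enumerate}
These conditions depend only on the location $a$ and on earlier points. The
decisions at one scale in one strip depend only on the points in that strip
and on pieces of lower index in the same and adjacent strips. Hence, the
construction is \emph{local}: the pieces affecting a position $x$ are
determined by the points with $|x_a-x|\le L^{-17}$.

\begin{lemma}\label{lem:range}
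W.o.p., $X(p)$ is within distance $O(\zeta\ln L)$ of $G$ for all $p$.
\end{lemma}
\begin{proof}
At most three strips affect $p$. Considering the last accepted piece from
each, (A3) shows that every scale contributes at most $4\zeta$, everywhere.
If no accepted piece is nonzero at $p$, then $X(p)=X_0$. Otherwise, take one
with $i$ maximal, belonging to the point $a$, and let
$j=i-\lceil2\ln L\rceil$. Both $X(p)-X^{<j}(p)$ and $X^{<i}(a)-X^{<j}(a)$ are
$O(\zeta\ln L)$. Since $|p-a|\le e^{-j}/L$, Lemma~\ref{lem:reg}(b) bounds
$X^{<j}(p)-X^{<j}(a)$. Finally, $X^{<i}(a)\in G$.
\end{proof}

Let $G^\circ$ consist of the points of $G$ at distance more than $L^{-1/5}$
from its boundary, and let $N_*=i_1-i_0-2\lceil\ln L\rceil=L-O(\ln L)$.

\begin{lemma}\label{lem:mart}
For each $p\in[3\delta,\frac12-3\delta]\times[-\frac12,T]$, there are a
filtration $(\mathcal F_n)$, a stopping time $N\le N_*$, and an adapted
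sequence $Z_0=X_0,Z_1,\dots,Z_N$ in $G$, with $Z_n\in G^\circ$ for $n<N$,
such that the following holds, uniformly in $p$.
\begin{enumerate}
\item[(a)] If $n<N$ and the derivatives of $g$ of orders one to three are at
most $D$ within distance $2L^{-2/5}$ of $(n/L,Z_n)$, then
\[
\E\bigl[g(\tfrac{n+1}L,Z_{n+1})\mid\mathcal F_n\bigr]
=g(\tfrac nL,Z_n)+\tfrac1L\gen g(\tfrac nL,Z_n)+O(DL^{-1.04}).
\]
\item[(b)] Very likely, all of the following hold: $N=N_*$ or
$Z_N\notin G^\circ$; the location $p$ satisfies (A3) at every scale; and
$|X^{<i}(p)-Z_n|=O(L^{-2/5})$ whenever $n\le N$ and $|i-n|\le(\ln L)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p=(x,t)$ and $X(p)=X_0+\sum_a\eps_aH(a)$, and note that
$|H(a)|\le L^{o(1)}/(q|p-a|)$. Let $\mathcal G_n$ be generated by the points
with $t_a<t-e^{-n}$, and let $M_n$ be $X_0$ plus their contribution. This is
a martingale. We claim that if $|i-n|\le2(\ln L)^2$ and
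$|p'-p|\le\Lambda e^{-i}$, then very likely
\begin{equation}\label{eq:close}
|X^{<i}(p')-M_n|\le L^{-2/5}.
\end{equation}
By Lemma~\ref{lem:reg}(a), $X^{<i}(p')-X^{<i}(p)$ and $X^{<i}(p)-X^{<n}(p)$
have variance $L^{-1+o(1)}$. The difference $X^{<n}(p)-M_n$ involves
$O(\ln L)$ scales $j\ge n$. It also involves, for each $j<n$, the points of
age at most $e^{-n}$, which have variance $e^{j-n}L^{-1+o(1)}$. So the claim
follows from~\eqref{eq:t1}.

Let $n_0=i_0+\lceil\ln L\rceil$ and $n_0\le n<n_0+N_*$. The conditional
covariance of $\Delta_n=M_{n+1}-M_n$ is
$\nu\int\E[HH^{\mathsf T}\mid\mathcal G_n]$, integrated over the locations of
age between $e^{-n-1}$ and $e^{-n}$. Locations with $|x_a-x|>L^{1/20}e^{-n}$
contribute $L^{-1.05+o(1)}$. The other locations satisfy (A1), and only their
scales with $|i-n|\le\ln L$ can affect $p$. For each of them, (A3) and
\eqref{eq:close} with $p'=a$ are very likely at these scales, the former by
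Lemma~\ref{lem:reg}(c). When they hold, and $M_n$ is within $O(L^{-2/5})$ of
$G^\circ$, all these pieces are accepted, and
\[
qH(a)=F_{(n/L,M_n)}(p-a)+O\bigl(L^{-2/5+o(1)}/|p-a|\bigr).
\]
By Markov's inequality, the conditional failure probability given
$\mathcal G_n$, averaged over the locations, is very likely at most $L^{-2}$.
Since $F_\theta(ez)=F_\theta(z)/e$, it is thus very likely that, for such
$M_n$,
\begin{equation}\label{eq:cov}
\E[\Delta_n\Delta_n^{\mathsf T}\mid\mathcal G_n]
=\tfrac1L\Sigma(\tfrac nL,M_n)+O(L^{-1.05+o(1)}).
\end{equation}

Let $\tilde\Delta_n$ equal $\Delta_n$ if $|\Delta_n|\le L^{-2/5}$, and zero
otherwise. As $\Delta_n$ has variance $L^{-1+o(1)}$, the two are very likely
equal, and by~\eqref{eq:freedman}, their first two conditional moments differ
by $O(L^{-2})$. Set $\mathcal F_n=\mathcal G_{n_0+n}$ and
$Z_n=X_0+\sum_{0\le j<n}\tilde\Delta_{n_0+j}$. Stop as soon as $n=N_*$, or
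$Z_n\notin G^\circ$, or the conditional second moment of the next step
differs from $\frac1L\Sigma(n/L,Z_n)$ by more than $L^{-1.04}$. Taylor's
formula gives (a).

By~\eqref{eq:close} with $i=i_0$, very likely
$|Z_n-M_{n_0+n}|\le L^{-2/5}$ for all $n$. Since $\Sigma$ is
$L^{o(1)}$-Lipschitz, \eqref{eq:cov} shows that we very likely stop for one
of the first two reasons. The rest of (b) follows from~\eqref{eq:close} and
Lemma~\ref{lem:reg}(c).
\end{proof}

In both applications, $\beta\ge0$ is a fixed smooth function supported in
$[1/e,e]$ with $\sum_{i\in\mathbb Z}\beta(e^ir)=1$ for all $r>0$. Moreover,
$\eta>0$ is a small constant, and $\tau$ now denotes $1+\eta-u$.

\section{A Lower Bound on the Loss}\label{sec:lower}
We use a weighting argument in which the weights change over time. Each
arrival raises the weight of items close to its own size. The algorithm must
then pay, either by keeping the item in an open bin or through overshoot.

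\begin{lemma}\label{lem:lower}
$\Loss_k(1)\ge(\pi^{-3/2}-o(1))\frac{\ln k}k$.
\end{lemma}
\begin{proof}
Let $T=1$, $q=2\pi^{3/4}k$, and
$G=\{(P,Q):|P|\le1-\eta,\ \eta\le Q\le1/\eta\}$. We write $o_\eta(1)$ for
quantities that vanish when first $k\to\infty$ and then $\eta\to0$.

\textbf{The diffusion.} With $\mathcal N$ denoting the standard normal
distribution function, define $I(2\mathcal N(z)-1)=2\mathcal N'(z)$. Then
$II''=-1$, $I(\pm1)=0$, and $I(0)=\sqrt{2/\pi}$. Let
\[
B(u,P,Q)=\bigl(\sqrt2\,\tau\,Q\,I(P)\bigr)^{1/2},\qquad s=B/\tau,\qquad
K=-D^2_{(P,Q)}B.
\]
Differentiation gives $\partial_uB=-s/2$, $K_{22}>0$, and
$\det K=\sqrt2\,\tau/(8QI)=1/(4s^2)$. So $\Sigma^*=\frac s2K^{-1}$ is
positive definite with determinant $s^4$. If $\Sigma=\Sigma^*$, then
$\gen B=-s$.

\textbf{The kernels.} Let $\psi(y)=\int_y^\infty\beta(r)\,dr/r$, so that
$\psi=1$ near zero. For $r>0$, let
\[
\kappa(x,r)=\alpha\,\psi\Bigl(\sqrt{(x-\sigma r)^2+\gamma^2r^2}\Bigr),\qquad
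f=(\partial_r\kappa,-\partial_x\kappa),
\]
and let both be zero for $r\le0$. With $x'=x-\sigma r$ and $r'=\gamma r$,
\[
F=\frac{\alpha\,(\sigma x'-\gamma r',\;x')}{x'^2+r'^2},\qquad
\Sigma=\frac{\pi\alpha^2}{2\gamma}
\begin{pmatrix}\sigma^2+\gamma^2&\sigma\\ \sigma&1\end{pmatrix}.
\]
We get $\Sigma=\Sigma^*$ by choosing $\alpha=\sqrt{2/\pi}\,s$,
$\gamma=s^2/\Sigma^*_{22}$, and $\sigma=\Sigma^*_{12}/\Sigma^*_{22}$. This
family is admissible with a constant $\Lambda$.

\textbf{The weights.} Let $v(p)=q^{-1}\sum\eps_a\kappa(e^i(p-a))$, summed
over the accepted pieces, each with its own parameters. Between arrivals,
$X=(\partial_tv,1-\partial_xv)$. The signed sum $v(p)$ has variance
$O(L^{-40})$ and jump $O(L/k)$. By Lemma~\ref{lem:range},
\eqref{eq:freedman}, and the grid argument, w.o.p.,
\begin{equation}\label{eq:v}
|\partial_tv|\le1,\qquad\partial_xv\le1,\qquad|v|\le L^{-15}
\qquad\text{everywhere.}
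\end{equation}
All quantities below are polynomially bounded in $k$ and the number of
points, so the failure of~\eqref{eq:v} changes their expectations by $o(1)$.
Since $v$ vanishes within distance $\delta$ of $x=0$ and $x=\frac12$, we can
extend it to all sizes by $v(1-x,t)=-v(x,t)$, preserving~\eqref{eq:v}. The
\emph{weight} of an item of size $y$ at time $t$ is $v(y,t)$.

Just after its arrival, the item $a$ has weight $\eps_av(a)+q^{-1}\sum\alpha$,
where the sum is over its own accepted pieces. The first term has mean zero.
For the second, apply Lemma~\ref{lem:mart} at the location $a$; this is
possible for all but an $O(\delta)$ fraction of the locations. By (b), the
pieces at scales $i_0\le n<N$ are very likely accepted, with parameters
$(n/L,Z_n)+o(1)$. By (a),
\[
\E\Bigl[\frac1L\sum_{n<N}s(\tfrac nL,Z_n)\Bigr]
=B(0,X_0)-\E[B(\tfrac NL,Z_N)]+o(1).
\]
At time $N$, very likely $\tau\le2\eta$, $|P|\ge1-2\eta$, $Q\le2\eta$, or
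$Q\ge1/(2\eta)$. In each case, $B\le o_\eta(1)(1+Q)$, and (a) gives
$\E[Q]=1+o(1)$. So the right-hand side is $(2/\sqrt\pi)^{1/2}+o_\eta(1)$. The
expected total weight of the items on arrival is therefore at least
\[
\frac\nu2\cdot\frac Lq\sqrt{\frac2\pi}\Bigl(\frac2{\sqrt\pi}\Bigr)^{1/2}
(1-o_\eta(1))=2k(1-o_\eta(1)).
\]

\textbf{The accounting.} Consider any $k$-bin algorithm, in any state at time
zero. Its \emph{account} is the total weight of the items that are alone in
an open bin, so it is $o(k)$ in absolute value. Each new item is credited to
the account. An item is debited, at its current weight, as soon as it is not
alone in an open bin. The jumps in the weights of items already in the
account have mean zero, because the new sign is independent of the past.
Between arrivals, the account changes at rate at most $k$. Hence, the
expected debits during the unit time interval are at least $k(1-o_\eta(1))$.

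Repeat this for consecutive unit intervals, each with new fictitious points.
If the first two items $y,y'$ of a bin cover it, their debit is
$v(y,t)-v(1-y',t)\le y+y'-1$, which is at most the waste in that bin. Let $R$
be the number of all other items, out of $n$ in total. Every other covered
bin contains at least three of them, so $n-2\ALG(I)\ge R/3$. Thus, $\E[R]$ is
at most six times the expected waste, and each of these items is debited at
most $L^{-15}$. So the expected waste per unit of time is at least
$k(1-o_\eta(1))$.

A unit of time contains $\nu/2=2\pi^{3/2}k^2/L$ items on average, and
replacing a Poisson number of items by its mean $n$ changes the expected
waste by $O(\sqrt n)$. The waste per item is therefore at least
$(1-o_\eta(1))L/(2\pi^{3/2}k)$.
\end{proof}

\section{An Asymptotically Optimal Algorithm}\label{sec:upper}
We first construct a fractional solution, in which each item is spread out as
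it ages. The density of the resulting signed measure describes the waiting
items. Its flow describes small items being paired with large items whose gaps
are smaller than necessary. The flow must be nonnegative, since a small item
cannot fill a gap larger than itself. Afterwards, we round this solution
online. In this section, $q=2\pi^{3/2}k/(1+\eta)^3$.

\subsection{A fractional solution}
The Cauchy density satisfies $\int\phi^2=\int\xi^2\phi^2=\frac1{2\pi}$; it is
the extremal function in Carlson's inequality. Truncating and rescaling it,
we get an even, smooth probability density $\phi$ of compact support with
$\int\phi^2=\int\xi^2\phi^2=c\le\frac{1+\eta}{2\pi}$. For $\gamma,r>0$ and
real $\sigma$, let
\[
\xi=\frac{x+\sigma r}{\gamma r},\qquad
S(x,r)=\int_{-\infty}^\xi\phi-\mathbf 1_{x>0},\qquad
f=\Bigl(\beta(r)\frac{\phi(\xi)}{\gamma r},\;\partial_r(\beta(r)S)\Bigr).
\]
Then
\[
F=\frac{\phi(\xi)}{\gamma r}\,(1,\;\sigma-\gamma\xi),\qquad
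\Sigma=\frac c\gamma\begin{pmatrix}1&\sigma\\ \sigma&\sigma^2+\gamma^2\end{pmatrix}.
\]
Let $\Gamma=\exp((\ln L)^{2/3})=L^{o(1)}$ and
$G=\{(\rho,J):|\rho|\le\Gamma,\ 1/\Gamma\le J\le\Gamma\}$, and define
\[
s=\frac{\sqrt2\,c\,\tau}J,\qquad
\Sigma^*=\frac1{2\tau}\begin{pmatrix}\rho^2+2s^2&-\rho J\\-\rho J&J^2\end{pmatrix}.
\]
Since $\det\Sigma^*=c^2$, the choice $\gamma=c/\Sigma^*_{11}$ and
$\sigma=\Sigma^*_{12}/\Sigma^*_{11}$ gives $\Sigma=\Sigma^*$. This family is
admissible with $\Lambda=\Gamma^{O(1)}$. Let $X=(X_1,X_2)$ be its field.

\begin{lemma}\label{lem:mean}
For $p$ as in Lemma~\ref{lem:mart}, a point at $p$ has all its pieces at
scales $i_0,\dots,i_1$ accepted with probability at least $1-L^{-9}$, and
$\E|X_1(p)|\le(1+\eta)^2\pi^{-3/2}+o(1)$.
\end{lemma}
\begin{proof}
Let $W=1+\rho^2+J^2+J^{-2}$ and $h=\lceil\sqrt{\ln L}\rceil$. We have
$\gen W=O(W)$ and $\nabla W^{\mathsf T}\Sigma^*\nabla W=O(W^2)$, so
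$\gen W^h=O(h^2W^h)$. Lemma~\ref{lem:mart}(a) applies with
$D=L^{o(1)}W(Z_n)^h$ and yields $\E[W(Z_N)^h]\le3^he^{O(h^2)}=L^{O(1)}$. On
$G\setminus G^\circ$, $W^h\ge\Gamma^h\ge\exp((\ln L)^{7/6})$. So, with
probability at least $1-L^{-9}$, both $Z_N\in G^\circ$ and the event of
Lemma~\ref{lem:mart}(b) hold. Then $N=N_*$, all pieces are accepted, and
$X(p)=Z_N+o(1)$.

Let $g(\rho,s)=\E|\rho+s\chi|$, where $\chi$ is standard normal, and let
$V(u,\rho,J)=g(\rho,s)\ge|\rho|$. The function $g$ is homogeneous of degree
one and satisfies $g_s=sg_{\rho\rho}$. The operator $\gen$ generates the
diffusion
\[
dJ=\frac{J\,dB_1}{\sqrt{2\tau}},\qquad
d\rho=-\frac{\rho\,dB_1}{\sqrt{2\tau}}+\frac{s\,dB_2}{\sqrt\tau},
\qquad\text{for which}\qquad
ds=-\frac{s\,dB_1}{\sqrt{2\tau}}-\frac{s\,du}{2\tau}.
\]
Here, $B_1$ and $B_2$ are independent Brownian motions. The first moves
$(\rho,s)$ along rays, on which $g$ is linear. Hence,
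$\gen V=(s^2g_{\rho\rho}-sg_s)/(2\tau)=0$. By Lemma~\ref{lem:mart}(a) with
$D=L^{o(1)}$,
\[
\E[V(\tfrac NL,Z_N)]=V(0,X_0)+o(1)=2c(1+\eta)/\sqrt\pi+o(1).
\]
Since $\E|X(p)|^2\le L^{1+o(1)}$, the exceptional event contributes $o(1)$ to
$\E|X_1(p)|$.
\end{proof}

We now give every point a piece at every scale $i\le i_1$. Accepted pieces
keep their parameters. Pieces with $i<i_0$ are \emph{coarse} and use
$(\gamma,\sigma)=(1,0)$. The rest are \emph{slow} and use
$(\gamma,\sigma)=(L^{-2},0)$. From now on, $J(x,t)$ denotes one plus the
second component of the sum of all pieces.

Only $O(\ln L)$ coarse scales contribute up to time $T$. By
Lemma~\ref{lem:reg}(c), their sum is very likely $O(\zeta\ln L)$ everywhere.
For the slow kernel, the second component is $O(1)$ and supported on
$|x|=O(L^{-2})$. At most two scales are active at any age, so the second
component of the sum of the slow pieces has variance $O(L^{-2})$.
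By~\eqref{eq:t2} and the grid argument, it is w.o.p.\ at most $\zeta$
everywhere. Together with Lemma~\ref{lem:range}, this shows that very likely
\begin{equation}\label{eq:J}
0\le J\le2\Gamma\ \text{ everywhere},\qquad
J\le1+\eta\ \text{ for }x\ge\tfrac12-\delta .
\end{equation}

Represent a point $a$ of age $r$ by the following probability measure. For
each $i\le i_1$, it gives weight $\beta(e^ir)$ to the density
$\phi(\xi)/(\gamma r)$, translated by $x_a$ and with the parameters of that
piece. The remaining weight, which is zero for $r>e^{-i_1}$, is an atom at
$x_a$. The mass to the left of $x$ is
$\mathbf 1_{x>x_a}+\sum_i\beta(e^ir)S_i(x-x_a,r)$, where $S_i$ uses the
parameters at scale $i$. Let $\mu_t$ be the sum of these measures at time
$t$, with signs $\eps_a$. Let $N_t$ be the signed counting measure of the
positions $x_a$ with $0<t_a\le t$. By the definition of $f$, for $x<x'$,
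\begin{equation}\label{eq:cont}
\mu_t[x,x')-\mu_0[x,x')=N_t[x,x')+q\int_0^t\bigl(J(x',t')-J(x,t')\bigr)\,dt'.
\end{equation}

Let $d=2q/\nu=2L/q$ and $w=L^{1.2}/k$. Choose $\ell\sim L^{0.9}/k$ and an
integer $m$ with $m\ell=\frac12-(1+2\eta)d$. Let $x_j=j\ell$, and let
$U_j(t)$ be the average of $\mu_t[x_j+z,x_{j+1}+z)$ over $z\in[0,w]$. We call
the multiples of $k^{-2}$ in $[0,T]$ \emph{checkpoints}.

\begin{lemma}\label{lem:stock}
Very likely, $\sum_{0\le j<m}|U_j(t)|\le k/(1+\eta)+o(k)$ at all checkpoints.
\end{lemma}
\begin{proof}
The coarse pieces very likely contribute $O(q\zeta\ln L)=o(k)$ at all times.
Fix $t$, and let $U'_j$ be the rest of $U_j(t)$. This is a signed sum with
jump one. Its atoms have variance $O(\nu\ell e^{-i_1})=O(L^{1.1})$. The first
component of an accepted or slow kernel is bounded by a fixed function with
square integral $O(L^2)$, so these pieces have variance
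$O((q\ell)^2L^2)=O(L^{3.8})$. Thus, $\E|U'_j|=O(L^2)$, and w.o.p.\
$|U'_j|\le L^4$.

For $4\delta\le x_j\le\frac12-4\delta$, we can use Lemma~\ref{lem:mean}. The
slow pieces then have second moment $O(L^{3.8-9})$. Since
$q\ell=\Theta(L^{0.9})$, the atoms are negligible too, and
$\E|U'_j|\le q\ell((1+\eta)^2\pi^{-3/2}+o(1))$. The other $O(\delta m)$
indices contribute $o(k)$. So $\sum_j\E|U'_j|\le k/(1+\eta)+o(k)$.

Group the $x_j$ into $\Theta(L^{17})$ intervals of length $3L^{-17}$. By
locality, the odd groups are independent, and so are the even ones. Within a
group, the sum of $\min\{|U'_j|,L^4\}$ is $O(kL^{-13})$. By Hoeffding's
inequality, the total exceeds its mean by $k/L$ with probability
$\exp(-\Omega(L^7))$. A union bound over the checkpoints completes the proof.
\end{proof}

\subsection{Rounding}
The algorithm pairs items within classes. The classes of the large items are
fixed, while those of the small items move with the flow.

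Clip $J$ to the ranges in~\eqref{eq:J}, and let $J_j(t)$ be the average of
the clipped function over $[x_j,x_j+w]$. For $0\le j\le m$, define a
\emph{threshold} $y_j$ and a \emph{debt} $D_j$ by
\begin{align*}
y_j(t)&=x_j+d\cdot J_j(t)+2\ell+\tfrac\ell4\sgn D_j(t-),\\
D_j(t)&=\int_0^t(qJ_j+\nu\ell)\,dt'+\frac1w\int_0^wN_t[x_j,x_j+z)\,dz-A_j(t).
\end{align*}
Here, $A_j(t)$ counts the small items up to time $t$ that fell in
$[x_j,y_j)$ when they arrived. Since
$d\cdot|J_{j+1}-J_j|\le2\Gamma d\ell/w=o(\ell)$, the thresholds increase with
$j$. Moreover, $x_j+\ell\le y_j\le\min\{x_j+w,\frac12\}$.

For $0\le j<m$, \emph{class} $j$ consists of the large items with
$x_a\in[x_j,x_{j+1})$ and the small items with $x_a\in[y_j,y_{j+1})$ on
arrival. A small and a large item of the same class cover a bin. An arriving
item joins a waiting item of the opposite kind in its class, if there is one,
and otherwise it waits in a new bin. Let $c_j$ be the signed number of
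waiting items in class $j$. We start with $c_j(0)=\lfloor U_j(0)\rfloor$,
using fictitious items. Large items outside the classes are packed in pairs,
using one more bin. Small items outside the classes, and items whose partners
are fictitious, go to a \DNF{} bin. The phase ends at time $T$, or as soon as
$\sum_j|c_j|\ge k-3$.

\begin{lemma}\label{lem:round}
Very likely, the phase lasts until time $T$.
\end{lemma}
\begin{proof}
Let the process run without stopping. Then
$c_j(t)-c_j(0)=N_t[x_j,x_{j+1})+A_{j+1}(t)-A_j(t)$. When~\eqref{eq:J} holds,
averaging~\eqref{eq:cont} shows that this equals
$U_j(t)-U_j(0)+D_j(t)-D_{j+1}(t)$. Hence,
\begin{equation}\label{eq:track}
|c_j|\le|U_j|+|D_j|+|D_{j+1}|+1.
\end{equation}

The count $A_j$ increases at rate $\frac\nu2(y_j-x_j)$, so $D_j$ has drift
$-\frac{\nu\ell}8\sgn D_j$. Its jumps have size at most one and come from the
points in $[x_j,x_j+w]$. Let $\lambda=\ell/(16w)$ and
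$C_j=\cosh(\lambda D_j)$. The drift of $C_j$ is at most
\[
\nu w\lambda^2\bigl(C_j-2|\sinh(\lambda D_j)|\bigr)\le\nu w\lambda^2(2-C_j).
\]
Let $\mathcal S$ be a set of indices whose positions are more than $w$ apart.
Their debts never jump together, so
$e_{\mathcal S}=\E\prod_{j\in\mathcal S}C_j$ satisfies
$e_{\mathcal S}'\le\nu w\lambda^2\sum_{j\in\mathcal S}
(2e_{\mathcal S\setminus\{j\}}-e_{\mathcal S})$. By induction on
$|\mathcal S|$, we get $e_{\mathcal S}\le2^{|\mathcal S|}$ at all times. So,
at a fixed time, $\sum_{j\in\mathcal S}|D_j|>2|\mathcal S|/\lambda$ has
probability at most $(4/e^2)^{|\mathcal S|}$.

Apply this to the residue classes modulo $\lceil w/\ell\rceil+1$, each of
size $k^{1-o(1)}$. W.o.p., $\sum_j|D_j|=O(m/\lambda)=O(kL^{-0.6})$ at all
checkpoints. Also w.o.p., at most $L^2$ items arrive between consecutive
checkpoints. By~\eqref{eq:track} and Lemma~\ref{lem:stock}, very likely
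$\sum_j|c_j|\le k/(1+\eta)+o(k)$ throughout.
\end{proof}

\begin{theorem}\label{thm:main}
$\Loss_k(1)=(\pi^{-3/2}+o(1))\frac{\ln k}k$, and this is attained by
reasonable deterministic algorithms.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. In a phase of the algorithm, all
but $O(k)$ of the large items in the classes yield one covered bin each. The
large items outside the classes yield one bin per pair. By Wald's identity, a
phase of $N$ items covers, in expectation, at least
\[
\Bigl(x_m+\tfrac12\bigl(\tfrac12-x_m\bigr)\Bigr)\E[N]-O(k)
=\Bigl(\frac12-\frac{(1+2\eta)L}q\Bigr)\E[N]-O(k)
\]
bins. By Lemma~\ref{lem:round}, $\E[N]\ge\nu T/4$ for large $k$.
Lemma~\ref{lem:phase} now gives a waste per item of at most
$(1+2\eta)L/q+O(L/(Tk))$, where the implied constant does not depend on $T$.
Since $\eta$ can be arbitrarily small and $T$ arbitrarily large, the result
follows.
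\end{proof}

\section{Guarantees, Random Order, and Bin Packing}\label{sec:cons}
The optimal expectation is compatible with the guarantee of \DHk.

\begin{corollary}
There are reasonable deterministic $k$-bin algorithms $\ALG_k$ and constants
$C_k$ such that $\ER_1(\ALG_k)=1-(\pi^{-3/2}+o(1))\frac{\ln k}k$ and
$\ALG_k(I)\ge\DHk(I)-C_k$ for every sequence $I$.
\end{corollary}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:main} while simulating \DHk. If it ever
falls $C$ bins behind, cover the open bins one at a time, which uses volume
at most $2k$, and run \DHk{} from then on. Cutting a sequence in two loses at
most one bin per class of \DHk, so we are never more than $C+O(k)$ bins
behind. Moreover, $\DHk(I)$ is at most the sum of $\min\{y,\frac12\}$ over
the items $y$, and this has mean $\frac38$ per uniform item. For large $k$,
the strong law of large numbers shows that the largest lead of \DHk{} is
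almost surely finite. Choose $C$ so that we switch with probability at most
$k^{-2}$.
\end{proof}

The \emph{random order ratio}~\cite{Ken,CFL} of \ALG{} is the limit inferior,
as $\OPT(I)\to\infty$, of $\E[\ALG(\sigma(I))]/\OPT(I)$, where $\sigma$ is a
uniformly random permutation.

\begin{corollary}
No $k$-bin covering algorithm has a random order ratio larger than
$1-(\pi^{-3/2}-o(1))\frac{\ln k}k$.
\end{corollary}
\begin{proof}
Given its multiset of items, $I_n$ is in random order, and $\OPT(I_n)$ tends
to infinity. So the random order ratio is at most $\ER_1(\ALG)$.
\end{proof}

In bin packing, no bin may exceed level one, and the number of bins used is
to be minimized. The waste is that number minus the total size, and the
expected performance ratio is defined with a limit superior.

\begin{theorem}
For bin packing with independent items uniform on $(0,1)$, the optimal
expected performance ratio of $k$-bin algorithms is
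$1+(\pi^{-3/2}+o(1))\frac{\ln k}k$.
\end{theorem}
\begin{proof}
For the upper bound, exchange the roles of small and large items in
Section~\ref{sec:upper}. In each class, the small items then fit in the gaps
of the large ones. Outside the classes, small items are packed in pairs and
large items alone. Items with fictitious partners are packed alone, and all
bins are closed at the end of a phase. A phase uses at most
$(\frac12+(1+2\eta)L/q)\E[N]+O(k)$ bins in expectation, and we conclude as
before. In particular, $\E[\OPT(I_n)]\sim n/2$.

For the lower bound, use the proof of Lemma~\ref{lem:lower}, but let the
point $a$ represent an item of size $\frac12-\eps_ax_a$. The weight, as a
function of size, is then antisymmetric about $\frac12$ and has slope at
least $-1$. It vanishes except for \emph{medium} items, those in
$[\delta,1-\delta]$. Let the account hold each item that is the only medium
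item in an open bin. As before, the expected debits are at least
$k(1-o_\eta(1))$ per unit of time.

Let $p_1(y)$ be $0$, $y$, or $1$ according as $y$ is below, in, or above the
medium range. Let $p_2(y)=2y^2$ for $y\le\frac12$, and $p_2(y)=1-2(1-y)^2$
otherwise. Each $p_i$ has mean $\frac12$ and sums to at most one over any
bin. So the \emph{slacks} $s_i=1-\sum p_i(y)$ of the bins are nonnegative,
and for each $i$, their expected total is the expected waste.

A bin with one medium item has debit at most $L^{-15}\le\delta\le s_1$. A bin
with two medium items $y,y'$ has debit at most $1-y-y'=s_1$. A bin with more
has debit at most $L^{-15}/\delta$, and we claim that $s_2\ge4\delta^2$. If
it contains a large item $y$, the other items have $p_2$-sum at most
$2(1-y)^2-4\delta^2$. If not, then $s_2\ge\sum y(1-2y)\ge\delta/3$, since
some medium item is at most $\frac13$. In all cases, the debit is at most
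$s_1+L^{-3}s_2$, and the bound follows as in Lemma~\ref{lem:lower}.
\end{proof}

\section{Concluding Remarks}
The comparison of \DNF{} and \DHk{} in~\cite{CFL} suggests a choice between
good expectations and good guarantees. With many open bins, and expectations
taken over items uniform on $(0,1)$, this choice can be avoided. The
remaining loss comes from the limit on space, and its order depends on the
item sizes. When bins can be formed from three or more items, the gaps can be
kept evenly spaced. When almost all bins must be pairs, each of the $\ln k$
scales contributes to the loss.

We have not determined the leading constant for $\frac23\le b<1$. For
$b>\frac23$, a positive fraction of the bins must be pairs, and we expect the
constant to exceed $b^2/4$. Our algorithms also rely on very small items or on
symmetry, so general intervals $(a,b)$ would need another way of repairing
imbalances. Finally, our results are asymptotic in $k$, and they do not
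determine the random order ratio of \DNF.

\end{document}
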